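\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\EXP}{\textsf{EXP}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\below}{\trianglelefteq}
\newcommand{\xp}{{\downarrow}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Nested Refinement and the Complexity of\\ Modal Separation with Bounded Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \PSPACE\ algorithm of Achilleos and Lampis for existential Refinement Modal Logic decides whether two modal formulas can be separated by a formula without boxes. We study separation for all levels $\Sigma_k$ of the hierarchy that counts alternations of $\Diamond$ and $\Box$. The inputs are two formulas of the modal $\mu$-calculus, interpreted over arbitrary Kripke models, and the separator must be a fixpoint-free $\Sigma_k$ formula. We prove that this problem is decidable and determine its complexity at every level. It is \EXP-complete for $k=1,2$. For each fixed $k\ge3$ it is complete for the fast-growing class $\F_{\Omega_{2k-4}}$, where $\Omega_n$ is a tower of $n$ copies of $\omega$. When $k$ is part of the input it is $\F_{\varepsilon_0}$-complete. For inputs without fixpoints it is \PSPACE-complete for every fixed $k$.
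\end{abstract}

\section{Introduction}

This paper asks when two properties of Kripke models can be told apart by a modal formula that rarely alternates between $\Diamond$ and $\Box$. Let $\Sigma_k$ be the set of modal formulas with at most $k$ alternating layers of modalities, the outermost layer consisting of diamonds. In the \emph{$\Sigma_k$-separation problem} we are given $\mu$-calculus formulas $\phi,\psi$ and must decide whether some $\theta\in\Sigma_k$ satisfies $\phi\models\theta$ and $\theta\models\neg\psi$. We show that the problem is decidable, with matching upper and lower bounds for every $k$. Alternation always refers to modalities here, and separators contain no fixpoints.

The first level is a question about Refinement Modal Logic (RML) \cite{rml}. In RML, $\exists_r\phi$ says that $\phi$ holds in some refinement of the current model. For modal $\phi$ this is equivalent to the strongest $\Sigma_1$ consequence of $\phi$, so modal formulas $\phi,\psi$ have no $\Sigma_1$ separator exactly when $\psi\wedge\exists_r\phi$ is satisfiable. Achilleos and Lampis \cite{al}, answering a question of Bozzelli, van Ditmarsch and Pinchinat \cite{bdp}, decided existential RML in polynomial space. Their algorithm follows one path at a time and carries along a chain of models, each refining the one before. The higher levels $\Sigma_k$ correspond in the same way to nested refinements, which Groote and Vaandrager introduced as nested simulations \cite{gv}. Our results come from following what happens to such a chain when the refinements are nested.

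Separation is well understood when alternation is unrestricted. Otto \cite{otto} proved that modal definability of $\mu$-calculus formulas is \EXP-complete. Jung and Ko{\l}odziejski \cite{jk}, in the work closest to ours, proved the same for modal separation and showed that separators of exponential modal depth suffice. This does not decide $\Sigma_k$-separation, because a separator with fewer alternations may have to be deeper. We know of no earlier algorithm for the levels $k\ge2$.

We obtain the following completeness results (Theorems \ref{thm:upper}, \ref{thm:modal} and \ref{thm:lower}). Here $\Omega_1=\omega$, $\Omega_{n+1}=\omega^{\Omega_n}$, and $\F_\alpha$ is the fast-growing complexity class of \cite{schmitz}, with its usual reductions.
\begin{center}
\begin{tabular}{lll}
Inputs & Level & Complete for\\ \hline
modal formulas & any fixed $k\ge1$ & \PSPACE\\
$\mu$-calculus formulas & $k=1,2$ & \EXP\\
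$\mu$-calculus formulas & any fixed $k\ge3$ & $\F_{\Omega_{2k-4}}$\\
$\mu$-calculus formulas & $k$ in the input & $\F_{\varepsilon_0}$
\end{tabular}
\end{center}
Thus the complexity jumps from exponential time to $\F_{\omega^\omega}$ at the third level, and each further alternation adds two $\omega$'s to the tower. It follows that no multiply recursive function bounds the modal depth needed for a $\Sigma_3$ separator, although every pair that has one also has an unrestricted separator of exponential depth.

Both bounds rest on one tableau rule, which describes how a chain of nested refinements changes along a transition. From $k=3$ on, this rule makes chains grow without bound. We show that it terminates nonetheless, and that it can be programmed to store words of nesting depth $k-2$.

Several ideas are borrowed. Passing from pairs to chains in order to decide separation is an idea used by Place and Zeitoun for first-order logic on words \cite{pz}. Our bound on bad sequences follows the method of Sch\"utte and Simpson \cite{ss85} and Schmitz and Schnoebelen \cite{ss11}. For hardness we compute a fast-growing function and then its inverse on unreliable memory, following Chambart and Schnoebelen \cite{cs}. We iterate the encoding of ordinals by differences found there and in \cite{hss12}. Undoing a copy by taking a common lower bound appears in Decker and Thoma \cite{dt}. Earlier $\F_{\varepsilon_0}$-complete problems are given in \cite{pcs,dt}, and bounds at the levels $\F_{\Omega_n}$ for nested reset counter systems in \cite{bs}.

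Section \ref{sec:defs} fixes the definitions, and section \ref{sec:tab} presents the tableau rule. Section \ref{sec:alg} derives the algorithms. Section \ref{sec:mach} shows how to program the rule, and section \ref{sec:low} proves the lower bounds.

\section{Preliminaries}\label{sec:defs}

Kripke models have one transition relation. By a \emph{state} we mean a state of some model. Formulas are in negation normal form and may contain $\top$ and $\bot$. We consider only the variables of the inputs $\phi,\psi$, since any other variable in a separator can be replaced by $\bot$.

Let $\Sigma_0=\Pi_0$ be the propositional formulas. Let $\Sigma_{j+1}$ be the closure of $\Pi_j$ under $\wedge,\vee,\Diamond$, and let $\Pi_{j+1}$ be the closure of $\Sigma_j$ under $\wedge,\vee,\Box$. The \emph{rank} of $\top$ and $\bot$ is $0$, and that of a literal is $1$. A modality adds one to the rank, while $\wedge$ and $\vee$ take the maximum. Up to equivalence there are finitely many formulas of each rank.

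For $j\ge1$ write $s\le_j^r t$ if every $\Sigma_j$ formula of rank at most $r$ that holds at $s$ holds at $t$. This is a preorder, and for $r=0$ it relates all states. Since $\Sigma_j\cup\Pi_j\subseteq\Sigma_{j+1}$, the relation $s\le_{j+1}^r t$ implies both $s\le_j^r t$ and $t\le_j^r s$. The next lemma is standard (compare \cite{gv}). For $j=1$ its first part gives the conditions for $s$ to be a refinement of $t$, up to a bounded depth.

\begin{lemma}\label{lem:bf}
\begin{enumerate}
\item $s\le_j^{r+1}t$ holds if and only if
\begin{itemize}
\item $s$ and $t$ have the same valuation;
\item for each successor $s'$ of $s$, some successor $t'$ of $t$ has $s'\le_j^r t'$;
\item if $j\ge2$, then for each successor $t'$ of $t$, some successor $s'$ of $s$ has $t'\le_{j-1}^r s'$.
\end{itemize}
\item $\phi,\psi$ have no $\Sigma_k$ separator of rank at most $r$ if and only if there are $s\models\phi$ and $t\models\psi$ with $s\le_k^r t$.
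\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta_j^r(s)$ be the conjunction of the $\Sigma_j$ formulas of rank at most $r$ true at $s$. In part 1, the conditions are necessary because literals and the formulas $\Diamond\theta_j^r(s')$ transfer from $s$ to $t$, and the formulas $\Diamond\theta_{j-1}^r(t')$ transfer from $t$ to $s$. They are sufficient because a $\Sigma_j$ formula is a positive combination of literals, formulas in $\Diamond\Sigma_j$ and, if $j\ge2$, formulas in $\Box\Pi_{j-1}$. In part 2, such states exclude a separator. If there are none, then $\bigvee_{s\models\phi}\theta_k^r(s)$ is a separator.
\end{proof}

Let $Cl$ be the least set that contains $\phi$, $\psi$ and all literals, and is closed under unfolding a fixpoint and under taking the arguments of $\wedge,\vee,\Diamond,\Box$. It has linearly many elements. The \emph{type} of a state is the set of formulas of $Cl$ true there. Satisfiability in the $\mu$-calculus is \EXP-complete \cite{ej}, so all types can be listed in exponential time.

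\begin{lemma}\label{lem:type}
If $\tau$ is a type and $s$ satisfies the literals of $\tau$ and the formulas of $\tau$ that begin with a modality, then $s$ satisfies all of $\tau$.
\end{lemma}
\begin{proof}
Let $t$ have type $\tau$. In the evaluation game at $s$, the verifier imitates a winning strategy at $t$. If the play reaches a literal or a formula beginning with a modality, that formula is in $\tau$ and so is true at $s$. Otherwise the play never leaves $s$, and she wins it as she does at $t$.
\end{proof}

\paragraph{Fast-growing classes.} We follow \cite{schmitz}. Fundamental sequences are given by $(\gamma+\omega^{\beta+1})(n)=\gamma+\omega^\beta\cdot(n+1)$ and $(\gamma+\omega^\lambda)(n)=\gamma+\omega^{\lambda(n)}$. For an increasing function $g$ with $g(n)>n$, put
\[ g^0(n)=n,\qquad g^{\alpha+1}(n)=g^\alpha(g(n)),\qquad g^\lambda(n)=g^{\lambda(n)}(n). \]
With $H(n)=n+1$, let $F_\alpha=H^{\omega^\alpha}$ for $\alpha<\varepsilon_0$, and let $F_{\varepsilon_0}(n)=F_{\Omega_{n+1}}(n)$. The class $\mathscr F_{<\alpha}$ contains the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. The class $\F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathscr F_{<\alpha}$. Hardness for $\F_\alpha$ refers to many-one reductions in $\mathscr F_{<\alpha}$.

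Let $N(\alpha)$ be the largest coefficient in the Cantor normal form of $\alpha$, including those inside exponents. We use two known facts.
\begin{description}
\item[(F1)] Let $\alpha<\varepsilon_0$ and $N(\alpha)\le n$. The longest sequence $\gamma_0>\gamma_1>\cdots$ below $\alpha$ with $N(\gamma_i)\le g^i(n)$ has at most $g^\alpha(n)$ terms. For $g=H$ it has exactly $H^\alpha(n)-n$ terms \cite{ordinal}.
\item[(F2)] For $\alpha\in\{\Omega_2,\Omega_3,\dots\}\cup\{\varepsilon_0\}$, the class $\F_\alpha$ is unchanged if $H$ is replaced by a primitive recursive $g$. A primitive recursive function of a bound $F_\alpha(p(n))$ is dominated by another bound of that form \cite[Section 4]{schmitz}.
\end{description}

\section{Tableaux}\label{sec:tab}

A node of our tableau describes several states at once, together with the refinements between them. Fix $k\ge1$. A \emph{chain} is a non-empty sequence
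\[ P=A_1\cdot_{j_1}A_2\cdot_{j_2}\cdots\cdot_{j_{m-1}}A_m \]
of labels $A_p$, separated by \emph{gaps} $j_p\in\{1,\dots,k\}$. Until section \ref{sec:mach} the labels are subsets of $Cl$. An \emph{$r$-realization} of $P$ consists of states $s_1,\dots,s_m$ such that $s_p\models A_p$ and $s_{p+1}\le^r_{j_p}s_p$. Let $R_r$ be the set of chains that have one. Then $R_0\supseteq R_1\supseteq\cdots$. By Lemma \ref{lem:bf}, $\phi,\psi$ are $\Sigma_k$-separable if and only if the initial chain $\{\psi\}\cdot_k\{\phi\}$ lies outside some $R_r$.

A \emph{$j$-block} is a maximal interval of positions whose inner gaps are all at least $j$. The whole chain is a $1$-block, and the $(k+1)$-blocks are single positions. For $1\le j\le k$ write $p\below_j q$ if $p,q$ lie in the same $j$-block and either $q\le p$ or they lie in the same $(j+1)$-block. This is a preorder, and $p\below_{j+1}q$ implies both $p\below_j q$ and $q\below_j p$. In every $r$-realization, $p\below_j q$ implies $s_p\le_j^r s_q$.

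Suppose that a diamond creates a successor of $s_i$. The refinement conditions then demand successors of other states, and these demand further successors in turn. It turns out that all the demands can be met by a single finite chain, which we denote by $P\xp i$. Each of its positions $c$ is a copy of a position $\pi(c)$ of $P$.

Let $[b_j,e_j]$ be the $j$-block of $i$, and put $e_{k+2}=i$. Let $C_{k+1}$ consist of one copy of $i$. For $j=k,\dots,1$ let $C_j=D_j\cdot_j C_{j+1}$, where $D_j$ is a copy, with its gaps, of the interval
\[ [b_j,\,b_{j+1}-1]\ \text{ if } e_{j+2}=e_{j+1},\qquad\qquad [b_j,\,e_{j+1}]\ \text{ otherwise.} \]
If this interval is empty, let $C_j=C_{j+1}$. Finally, $P\xp i=C_1$. If $i$ is the last position, then $P\xp i$ is just a copy of $P$. Other choices can lengthen the chain. For example, choosing position $1$ and then position $2$ gives
\[ A\cdot_3B,\qquad A\cdot_3B\cdot_2A,\qquad A\cdot_3B\cdot_2A\cdot_1A\cdot_3B. \]

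\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item Let $(s_p)$ be an $(r+1)$-realization of $P$, and let $s'$ be a successor of $s_i$. There are successors $s'_c$ of $s_{\pi(c)}$, one for each position $c$ of $P\xp i$, such that the last is $s'$ and $s'_{c+1}\le_j^r s'_c$ whenever the gap after $c$ is $j$.
\item If $c$ is a position of $P\xp i$ and $\pi(c)\below_h q$, then $q$ has a copy $c'$ with $c\below_h c'$.
\end{enumerate}
\end{lemma}
\begin{proof}
By downward induction on $j$, all gaps of $C_j$ are at least $j$, its first position is a copy of $b_j$, and $\pi(C_j)=[b_j,e_{j+1}]$.

For part 1, observe that a gap $j$ after $c$ implies $\pi(c+1)\below_j\pi(c)$. This is clear inside a copied interval. Where $D_j$ meets $C_{j+1}$, it states that $b_{j+1}\below_j b_{j+1}-1$ or that $b_{j+1}\below_j e_{j+1}$, according to the case, and this holds by definition. We can therefore choose the states $s'_c$ from right to left using Lemma \ref{lem:bf}.

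For part 2, we show by downward induction on $j$ that $c'$ can be found in $C_j$ whenever $c\in C_j$ and $h\ge j$. Suppose first that $c\in D_j$. The interval copied by $D_j$ is a union of $(j+1)$-blocks starting at $b_j$, so it contains $q$, and we take the copy of $q$ in $D_j$. If $c\in C_{j+1}$ and $h>j$, we use the induction hypothesis. If $c\in C_{j+1}$ and $h=j$, then $q\in[b_j,e_{j+1}]=\pi(C_j)$. Any copy of $q$ in $C_j$ will do, since $c$ lies in the last $(j+1)$-block of $C_j$.
\end{proof}

The tableau rule is as follows. An \emph{expansion} of $P$ chooses types $\tau_p\supseteq A_p$ that all contain the same literals. It has a \emph{child} for each position $i$ and each $\Diamond\chi\in\tau_i$. This child is $P\xp i$ with each position $c$ labelled by $\{\theta\mid\Box\theta\in\tau_{\pi(c)}\}$, and with $\chi$ added to the last label.

\begin{lemma}\label{lem:rule}
$P\in R_{r+1}$ if and only if $P$ has an expansion whose children all lie in $R_r$.
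\end{lemma}
\begin{proof}
Given an $(r+1)$-realization, take the types of its states. Part 1 of Lemma \ref{lem:cover} realizes each child.

Conversely, fix an $r$-realization of each child. For each position $p$ create a new state $s_p$ whose valuation is given by $\tau_p$. Its successors are the states assigned to copies of $p$ in all the children. By Lemma \ref{lem:type}, $s_p\models\tau_p$. Let $p\below_j q$. By part 2 of Lemma \ref{lem:cover}, each successor of $s_p$ is $\le_j^r$-below a successor of $s_q$. If $j\ge2$, then $q\below_{j-1}p$, so likewise each successor of $s_q$ is $\le_{j-1}^r$-below a successor of $s_p$. Lemma \ref{lem:bf} gives $s_p\le_j^{r+1}s_q$.
\end{proof}

We also need to know which shapes of chain can arise. For $k\ge2$, a \emph{cell} is a chain of the form $A\cdot_kB$ or $A\cdot_kB\cdot_{k-1}C$, and a chain is \emph{proper} if all its $(k-1)$-blocks are cells. For $k=1$, a chain is proper if it has at most two positions. The initial chain is proper.

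\begin{lemma}\label{lem:cells}
If $P$ is proper, so is $P\xp i$.
\end{lemma}
\begin{proof}
For $k=1$, $P\xp i$ is a prefix of $P$. For $k\ge2$, its last $(k-1)$-block is $C_{k-1}$, and the others are copies of $(k-1)$-blocks of $P$. If $i$ is the second position of its cell, then $C_{k-1}$ has the first form. Otherwise it has the second.
\end{proof}

\section{A Separation Algorithm}\label{sec:alg}

Let $R'_r$ be the set of proper chains in $R_r$. By Lemmas \ref{lem:rule} and \ref{lem:cells}, $R'_{r+1}$ is a function of $R'_r$ that does not depend on $r$. So once two consecutive sets are equal, the sequence is constant. The algorithm computes finite automata for $R'_0,R'_1,\dots$ until this happens, and then tests the initial chain. We have to bound the number of rounds.

Write $P\preceq P'$ if there is a label-preserving map $f$ from the positions of $P$ to those of $P'$ such that $f(p+1)\below_j f(p)$ whenever the gap after $p$ is $j$. Composing $f$ with a realization shows that each $R_r$ is downward closed under $\preceq$.

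Words over a preorder are ordered by subword embedding: $a_1\cdots a_l\le w$ if $w$ has a subsequence $b_1\cdots b_l$ with $a_i\le b_i$ for all $i$. For a finite set $\Gamma$, let $\Gamma^{(0)}=\Gamma$, ordered by equality, and let $\Gamma^{(i+1)}=(\Gamma^{(i)})^*$. The norm $\|x\|$ is the greatest length of a word occurring in $x$ at any depth. A sequence $(x_i)$ is \emph{bad} if $x_i\not\le x_{i'}$ whenever $i<i'$.

\begin{lemma}\label{lem:bad}
For every increasing primitive recursive $g$ there is a primitive recursive $G$ with the following property. Let $n\ge|\Gamma|+2d$, and let $(x_i)$ be a bad sequence in $\Gamma^{(d)}$ with $\|x_i\|\le g^i(n)$. Then there is a decreasing sequence $(\gamma_i)$ of ordinals below $\Omega_{2d+1}$, of the same length, with $N(\gamma_i)\le G^{i+1}(n)$.
\end{lemma}
\begin{proof}
An \emph{expression} $E$ is a finite disjoint sum of finite products $E_1^*\times\dots\times E_m^*$, where the $E_i$ are expressions. Products are ordered componentwise, and the empty product has one element. Using the natural sum $\oplus$, assign to a product the ordinal
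\[ \omega^{\omega^{o(E_1)}\oplus\dots\oplus\omega^{o(E_m)}}, \]
and let $o(E)$ be the natural sum of the ordinals of the products of $E$. Then $N(o(E))$ is at most the size of $E$. The set $\Gamma$ is a sum of empty products, so $o(\Gamma)=|\Gamma|$ and $o(\Gamma^{(d)})<\Omega_{2d+1}$.

A \emph{reflection} is a map $f$ that does not increase norms and for which $f(y)\le f(y')$ implies $y\le y'$. For each $x\in E$ we construct, by induction on $E$, an expression $E/x$ with $o(E/x)<o(E)$ and a reflection of $\{y\in E\mid x\not\le y\}$ into $E/x$.

Let $x=(w_1,\dots,w_m)$ lie in the product $E_1^*\times\dots\times E_m^*$. The other products of $E$ are kept. If $y$ lies in the same product and $x\not\le y$, then $w_i\not\le y_i$ for some $i$. Write $w_i=a_1\cdots a_l$. Greedy matching gives some $t<l$ and a factorization $y_i=z_1b_1z_2\cdots b_tz_{t+1}$, where each $b_u$ is a letter and no letter of $z_u$ is above $a_u$. By induction we can represent $y_i$ in
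\[ (E_i/a_1)^*\times E_i\times(E_i/a_2)^*\times\dots\times E_i\times(E_i/a_{t+1})^*. \]
Substitute this for $E_i^*$, sum over $i$ and $t$, and distribute the factors $E_i$. The resulting map is a reflection. In each new product, one factor $E_i^*$ has been replaced by finitely many factors $D^*$ with $o(D)<o(E_i)$. So one power of $\omega$ has been replaced by finitely many smaller ones, and $o(E/x)<o(E)$.

Now start from $\Gamma^{(d)}$. Repeatedly divide by the first element of the sequence and reflect the remaining elements, which still form a bad sequence. Let $\gamma_i$ be the ordinal of the $i$-th expression. The construction of $E/x$ is primitive recursive, so its size is bounded by a fixed primitive recursive function of the size of $E$ and of $\|x\|$. This gives $G$.
\end{proof}

\begin{theorem}\label{thm:upper}
For $\mu$-calculus inputs, $\Sigma_k$-separation is \EXP-complete for $k=1,2$. It is in $\F_{\Omega_{2k-4}}$ for each fixed $k\ge3$, and in $\F_{\varepsilon_0}$ when $k$ is part of the input.
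\end{theorem}
\begin{proof}
For $k\le2$ a proper chain has at most three positions. There are exponentially many such chains, so Lemma \ref{lem:rule} can be iterated to its fixed point in exponential time. The problem is \EXP-hard because $\phi$ and $\top$ are separable exactly when $\phi$ is unsatisfiable.

Let $k\ge3$ and $d=k-2$. With $v$ variables, the formulas of rank at most $r$ divide the states into at most $T_r$ classes, where $T_0=1$ and $T_{r+1}=2^{v+T_r}$. Each class is defined by a formula, and $\le_j^r$ depends only on the classes. An automaton recognizes $R'_r$ by guessing a class for each position. It checks that the class is consistent with the label, that it stands in the required relation to the previous class, and that the chain is proper. This automaton has $O(kT_r)$ states and is computable in time primitive recursive in $r$ and the input.

As long as $R'_r\ne R'_{r+1}$, let $P_r$ be a shortest chain in the difference. Its length is at most exponential in $kT_{r+1}$. It is therefore at most $g^r(n)$, for a fixed elementary $g$ and some $n$ elementary in the input. If $r<r'$, then $P_r\not\preceq P_{r'}$, since $P_{r'}\in R_{r+1}$ and $P_r\notin R_{r+1}$.

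Let $\Gamma$ be the finite set of cells, and take $n\ge|\Gamma|+2d$. Reading each $j$-block, for $j\le d$, as the word of its $(j+1)$-blocks turns a proper chain into an element of $\Gamma^{(d)}$. Embedding in $\Gamma^{(d)}$ implies $\preceq$, so $(P_r)$ is a bad sequence. By Lemma \ref{lem:bad} and (F1), it has at most $G^{\omega^\alpha}(n')$ terms, where $n'=G(n)$ and $\alpha=\Omega_{2d}$. We may equally take $\alpha=\Omega_{n'+1}$. By (F2), the first choice gives the bound for fixed $k$, and the second gives the bound for $k$ in the input.
\end{proof}

Without fixpoints the tableau has small depth, and the bound of \cite{al} extends from the first level to all levels.

\begin{theorem}\label{thm:modal}
For modal inputs and each fixed $k\ge1$, $\Sigma_k$-separation is \PSPACE-complete.
\end{theorem}
\begin{proof}
Hardness follows from modal unsatisfiability, as above. Let $r-1$ be the larger of the modal depths of $\phi$ and $\psi$. If $s\le_k^r t$, unravel both states into trees and cut them at depth $r-1$. By Lemma \ref{lem:bf} the results are related at every rank, and the truth of $\phi$ and $\psi$ is unaffected. So it suffices to test whether the initial chain is in $R_r$.

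We do this by a depth-first search using Lemma \ref{lem:rule}. Modal types can be recognized in polynomial space. Let $\ell_j$ be the greatest length of a $j$-block. One application of the rule increases $\ell_j$ by at most $1+\ell_{j+1}+\dots+\ell_k$. So all chains in the search have length $O(r^k)$.
\end{proof}

\section{Programming the Tableau}\label{sec:mach}

From now on $k\ge3$ and $d=k-2$. We define a machine whose memory is a chain and whose steps apply the operation $P\xp i$. We reduce its acceptance problem to separation, and then show that it can store nested words.

A \emph{chain machine} has finitely many control states, registers and letters. Each control state $c$ has an instruction and a set $\op{next}(c)$ of control states. The \emph{tags} are $L$, the symbols $X_2,\dots,X_{k+1}$, a mark $M_x$ for each register $x$, and the pairs $(x,a)$ of a register and a letter. A configuration $(c,P)$ consists of a control state and a chain labelled by sets of tags. The initial configuration is $(c_0,\{X_{k+1}\}\cdot_k\{X_k,L\})$. For a tag $T$, let
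\[ Z_j(T)=\{p\mid p\below_j q\text{ for some position $q$ that carries }T\}. \]

Table \ref{tab:ins} lists the instructions, with $1\le j<k$. Some have a \emph{zone} $Z=Z_j(T)$, and we call $j$ its level. A step chooses a position $i$ as the table allows and replaces $P$ by $P\xp i$. The copies inherit all tags except $L$, and the listed change is made. Then $L$ is put on the last position, and control passes to any state in $\op{next}(c)$. The machine \emph{accepts} if some run reaches the instruction $\op{accept}$, from which there is no step.

\begin{table}[ht]
\centering\small
\begin{tabular}{llp{3.1cm}p{4.3cm}}
Instruction & Zone $Z$ & Position $i$ & Change of tags\\ \hline
$\op{open}(j,T)$ & $Z_j(L)$ & any in $Z$ with $X_{j+2}$ & the new last position gets $T$\\
$\op{read}(x,j,a)$ & $Z_j(M_x)$ & the last & $M_x$ is moved to exactly the positions in $Z$ with $(x,a)$\\
$\op{test}(x)$ & $Z_1(M_x)$ & the last, if it is in $Z$ & none\\
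$\op{rewind}(x)$ & none & the last & every position with a tag $(x,a)$ gets $M_x$\\
$\op{clear}(x)$ & none & the last & $M_x$ and all $(x,a)$ are removed
\end{tabular}
\caption{Instructions of a chain machine.}\label{tab:ins}
\end{table}

\begin{lemma}\label{lem:red}
From $k$ and a chain machine one can compute, in elementary time, formulas $\phi,\psi$ with only greatest fixpoints that are $\Sigma_k$-separable if and only if the machine accepts.
\end{lemma}
\begin{proof}
We use the control states as propositional variables. Let $\op{ctl}$ be their disjunction, and put $\blacksquare\theta=\Box(\neg\op{ctl}\vee\theta)$. Define
\[ \chi_1=\Diamond\top,\qquad \chi_{j+1}=\Diamond\neg\chi_j,\qquad \sigma_j=\Diamond(\neg\op{ctl}\wedge\chi_j). \]
Then $\sigma_j$ is in $\Sigma_j$ and has rank $j+1$. The idea is that $\neg\sigma_j$ spreads from a position to all positions $\below_j$-below it, and so detects a zone.

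Regard the tags as fixpoint variables. Put $\op{go}_c(T)=\bigwedge_{c'\in\op{next}(c)}\Diamond(c'\wedge L\wedge T)$ and $\op{go}_c=\op{go}_c(L)$. For each control state $c$ and tag $T$ we define a conjunction $E_{c,T}$. It includes $\blacksquare T$, except in three cases:
\begin{itemize}
\item $T=L$;
\item the instruction of $c$ is a $\op{read}$ of $x$, and $T=M_x$;
\item the instruction of $c$ is $\op{clear}(x)$, and $T$ is $M_x$ or some $(x,a)$.
\end{itemize}
It also includes the formula listed for $T$ below, if there is one.
\[
\begin{array}{l|lll}
\op{open}(j,T') & L:\ \neg\sigma_j & X_{j+2}:\ \sigma_j\vee\op{go}_c(T')\\
\op{read}(x,j,a) & L:\ \op{go}_c & M_x:\ \neg\sigma_j & (x,a):\ \sigma_j\vee\blacksquare M_x\\
\op{test}(x) & L:\ \sigma_1\vee\op{go}_c & M_x:\ \neg\sigma_1\\
\op{rewind}(x) & L:\ \op{go}_c & \text{each }(x,a):\ \blacksquare M_x\\
\op{clear}(x) & L:\ \op{go}_c\\
\op{accept} & L:\ \bot
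\end{array}
\]
Interpret the tags by the greatest solution of the equations $T=\bigwedge_c(\neg c\vee E_{c,T})$. Eliminating the variables one at a time expresses each tag by a formula of elementary size with only greatest fixpoints. Let
\[ \psi=c_0\wedge X_{k+1},\qquad \phi=c_0\wedge X_k\wedge L. \]

Suppose that the machine accepts. An $r$-realization of $(c,P)$ will mean an $r$-realization of $P$ whose states satisfy $c$. Let $r\ge k$, and suppose that $(c,P)$ has an $(r+1)$-realization and steps to $(c',P')$ by choosing $i$. If the instruction has a zone $Z_j(T)$, then the states carrying $T$ satisfy $\neg\sigma_j$, and hence so do all states in the zone. In every case, therefore, $s_i$ satisfies the relevant formula $\op{go}$. Take the successor of $s_i$ that it provides for $c'$, and apply part 1 of Lemma \ref{lem:cover}. The states obtained have a common valuation, so they all satisfy $c'$. The conjuncts with $\blacksquare$ make them satisfy their remaining tags. Thus $(c',P')$ has an $r$-realization. An accepting configuration has no realization. So if it is reached in $m$ steps, the initial configuration has no $(m+k)$-realization, and $\phi,\psi$ are separable.

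Suppose that the machine does not accept. We first define trees $t_j^0,t_j^1$ with all variables false. The tree $t_1^0$ is a leaf, and $t_1^1$ has one leaf as its child. The root of $t_{j+1}^0$ has the single child $t_j^1$, and the root of $t_{j+1}^1$ has the children $t_j^0$ and $t_j^1$. By induction, $\chi_j$ holds at $t_j^1$ and fails at $t_j^0$. Also by induction, using Lemma \ref{lem:bf}, $t_j^0\le_j^r t_j^1$ for all $r$.

Now build a model with a state $(K,p)$ for each reachable configuration $K=(c,P)$ and each position $p$ of $P$. Only the variable $c$ holds there. For each step from $K$ to some $K'$, and each copy $p'$ of $p$ made in that step, let $(K',p')$ be a successor of $(K,p)$. If the instruction has a zone $Z$ of level $j$, add one more successor: $t_j^0$ if $p\in Z$, and $t_j^1$ otherwise. Then $\sigma_j$ fails at $(K,p)$ exactly when $p\in Z$.

Assign to each tag the set of states that carry it. Comparing the formulas $E_{c,T}$ with Table \ref{tab:ins}, and recalling that $\op{accept}$ is unreachable, we see that each set is contained in the value of its right-hand side. So each state satisfies its tags in the greatest solution. In particular, the two states of the initial configuration satisfy $\psi$ and $\phi$.

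We claim that $p\below_h q$ implies $(K,p)\le_h^r(K,q)$ for all $r$, and argue by induction on $r$. As in Lemma \ref{lem:rule}, it suffices to match each successor of $(K,p)$ at level $h$, for all such $p,q,h$. Successors $(K',p')$ are matched by part 2 of Lemma \ref{lem:cover}. For the added trees there are three cases.
\begin{itemize}
\item If $h<j$, then $t_j^0$ and $t_j^1$ are related in both directions at level $h$.
\item If $h=j$, then $q\in Z$ implies $p\in Z$. So the trees are equal, or $p$ has $t_j^0$ and $q$ has $t_j^1$.
\item If $h>j$, then $p\below_j q$ and $q\below_j p$, so the trees are equal.
\end{itemize}
The claim, applied to the initial configuration, shows that $\phi,\psi$ are not separable.
\end{proof}

The \emph{content} of a register $x$ is the chain of letters $a$ read off the positions with tags $(x,a)$. The gap between two consecutive letters is the least gap between their positions. The next lemma shows how to write to a register without duplicating anything already stored.

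\begin{lemma}\label{lem:write}
After a fixed initialization, a chain machine can repeatedly perform the operations $\op{write}(x,j,a)$ for $1\le j\le d$, interleaved with instructions other than $\op{open}$. This operation replaces $P$ by $P\cdot_jY$, where all gaps of $Y$ exceed $j$. Apart from $L$ and the $X_h$, the only tag in $Y$ is $(x,a)$, on its last position.
\end{lemma}
\begin{proof}
We ignore $L$ in the notation, and write $Y^{+T}$ for $Y$ with $T$ added to its last position. Define
\[ S_{k+1}=\{X_{k+1}\},\qquad S_k=S_{k+1}\cdot_k\{X_k\},\qquad S_h=S_{h+1}\cdot_hS_{h+2}^{+X_h}\quad(2\le h<k). \]
All gaps of $S_h$ are at least $h$. Its tags have index at least $h$, and $X_h$ occurs only on its last position. Call a $(j+1)$-block \emph{ready} if it has the form $S_{j+2}\cdot_{j+1}Y$, where $Y$ is non-empty and does not contain $X_{j+2}$. For instance, $S_{j+1}$ is ready.

Suppose that the last $(j+1)$-block of $P$ is ready. This block is $Z_j(L)$, so $\op{open}(j,T)$ must choose the last position $i$ of its initial part $S_{j+2}$. Then $e_{j+2}=\dots=e_{k+2}=i$, while $e_{j+1}=\dots=e_1$ is the last position of $P$, which differs from $i$. Hence $C_{j+1}$ is a copy of $S_{j+2}$, the interval $D_j$ copies the last $j$-block, and the earlier $D_h$ copy the rest of $P$. The result is
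\[ P\cdot_jS_{j+2}^{+T}. \]

Define $\op{write}(x,j,a)$ as $\op{open}(j,L),\dots,\op{open}(k-2,L),\op{open}(k-1,(x,a))$. If the last $(j+1)$-block of $P$ is ready, this produces
\[ P\cdot_jS_{j+2}\cdot_{j+1}S_{j+3}\cdot_{j+2}\cdots\cdot_{k-1}S_{k+1}^{+(x,a)}. \]
Afterwards the last $(h+1)$-block is ready for each $h$ with $j\le h\le d$. For $h<j$ it is ready if it was ready before, since the appended part does not contain $X_{h+2}$. The instructions other than $\op{open}$ do not affect readiness.

To initialize, apply $\op{open}(h,X_h)$ for $h=k-1,\dots,2$. This turns $S_k$ into $S_2$. Then write once, with gap $1$, to an unused register. Now the last $(h+1)$-block is ready for all $h\le d$, and it stays so.
\end{proof}

Reading is simpler. Perform $\op{rewind}(x)$, then $\op{read}(x,1,a_1)$, $\op{read}(x,j_1,a_2)$, \dots, $\op{read}(x,j_{m-1},a_m)$, and finally $\op{test}(x)$. After each read, the marked positions are exactly the possible images of the current letter under maps as in the definition of $\preceq$. The test succeeds exactly when a mark remains, that is, when
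\[ a_1\cdot_{j_1}\cdots\cdot_{j_{m-1}}a_m\ \preceq\ \text{the content of }x. \]
Reading does not change the content. It can be interleaved with reading other registers and with writing to another register.

We use this to store nested words. Let $W_0$ be a finite set ordered by equality, and let $W_i=(W_{i-1}\cup\{\#\})^*$ for $1\le i\le d$. These sets are ordered by subword embedding, with $\#$ comparable only to itself. We call the letters of such a word its \emph{items}, and write $\langle a\rangle$ for the word whose only item is $a$. A word is \emph{null} if none of its items is $\#$.

\begin{lemma}\label{lem:cmd}
Chain machines can simulate, with an elementary increase in size, nondeterministic programs whose registers hold elements of the sets $W_i$ and which have the following commands:
\begin{itemize}
\item store a constant, an arbitrary value or an arbitrary null word;
\item test that a register is above a constant;
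\item given registers $x,y$, store any $z$ (or any pair $z,z'$) that satisfies a specified one of the conditions
\[ z\le x\text{ and }z\le y,\qquad z\le xy,\qquad zz'\le x,\qquad z\le\langle x\rangle,\qquad\langle z\rangle\le x. \]
\end{itemize}
A run stops if a test fails or a condition has no solution.
\end{lemma}
\begin{proof}
The code $\bar a$ of $a\in W_0$ is the letter $a$. For $w=a_1\cdots a_m\in W_i$, with $j=d-i+1$, let
\[ \bar w=\$_i\cdot_j\bar a_1\cdot_j\$_i\cdot_j\cdots\cdot_j\bar a_m\cdot_j\$_i, \]
where an item $\#$ is coded by $\#_i$. The letters $\$_i$ and $\#_i$ are new for each $i$.

We claim that $w\le w'$ if and only if $\bar w\preceq\bar w'$. An embedding clearly gives a map between the codes. Conversely, such a map sends each $(j+1)$-block into a $(j+1)$-block, in weakly increasing order. These blocks alternate between the letter $\$_i$ and blocks that do not contain it, so the order is strictly increasing. A block $\#_i$ goes to a block $\#_i$, and the code of an element of $W_{i-1}$ goes into another such code. The claim follows by induction on $i$.

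The depth of nesting is bounded, so the finite control can guess a code letter by letter. For the first condition, it clears $z$, guesses a code, reads it from both $x$ and $y$ while writing it to $z$, and then tests $x$ and $y$. With a single source this is a copy command $z\le x$. For $z\le xy$, it reads a word from $x$ and then one from $y$, writing their concatenation. For $zz'\le x$, it reads one word from $x$, writing an initial part to $z$ and then the rest to $z'$. The last two conditions are handled by adding or removing the outer letters $\$_i$ and then copying. Storing and testing use writing alone and reading alone.

If a register has two roles in a command, we use a spare register and a copy command. This is harmless, because each condition is preserved when its outputs decrease.
\end{proof}

\section{Lower Bounds}\label{sec:low}

The commands of Lemma \ref{lem:cmd} may lose information. To compute reliably with them, we need a fast-growing function that losses cannot increase. In the following construction each level of nesting contributes two $\omega$'s.

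Fix $m$ and let $W_0=\{0,\dots,m+1\}$, in which only $0$ counts as null. Anything below a null element is null. For non-null $x$ and $n\in\mathbb N$, define $x[n]$ as follows.
\begin{itemize}
\item If $x\in W_0$, then $x[n]=x-1$.
\item If $x=\#w$, then $x[n]=w$.
\item Otherwise $x=u\,a\,\#\,w$, where $u$ is null and $a$ is an item other than $\#$. Then $x[n]=u\,b^{n+1}\,\#\,a\,w$, where the item $b$ is $\#$ if $a$ is null and $a[n]$ otherwise.
\end{itemize}
Let $h(x,n)=n$ if $x$ is null, and $h(x,n)=h(x[n],n+1)$ otherwise.

To analyse $h$ we assign ordinals to nested words. Put $o(a)=a$ for $a\in W_0$. For a null word let $\beta(a_1\cdots a_l)=\omega^{o(a_1)}+\dots+\omega^{o(a_l)}$, with ordinary ordinal addition. For $x=v_1\#\cdots v_l\#v_{l+1}$, where all $v_i$ are null, let
\[ o(x)=\omega^{\beta(v_1\cdots v_l)}+\dots+\omega^{\beta(v_1v_2)}+\omega^{\beta(v_1)}. \]
Then $o(x)=0$ exactly when $x$ is null.

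\begin{lemma}\label{lem:hardy}
\begin{enumerate}
\item The function $h$ is total. If $\alpha\le o(x)$ and $N(\alpha)\le n$, then $h(x,n)\ge H^\alpha(n)$.
\item If $x\le y$ and $n\le n'$, then $h(x,n)\le h(y,n')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1 we show, by induction on the depth of nesting, that $o(x[n])<o(x)$, and that $\gamma\le o(x[n])$ whenever $\gamma<o(x)$ and $N(\gamma)\le n$. The first statement makes $h$ total. By the second, the computation of $h(x,n)$ takes at least as many steps as there are terms in any decreasing sequence below $o(x)$ with $N(\gamma_i)\le n+i$. The bound then follows from (F1).

In the first two cases of the definition, $o(x)=o(x[n])+1$, and both statements hold. So let $x=ua\#w$ and $o(x)=\delta+\omega^{\beta(ua)}$, where $\delta$ collects the terms of the later items $\#$. Then
\[ o(x[n])=\begin{cases}\delta+\omega^{\beta(u)}\cdot(n+2)&\text{if $a$ is null,}\\ \delta+\omega^{\beta(u)+\omega^{o(b)}\cdot(n+1)}&\text{otherwise.}\end{cases} \]
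In the second case $\delta$ is unchanged because $o(b)<o(a)$, so that $\omega^{o(a)}$ absorbs the new terms before it. In both cases $o(x[n])<o(x)$.

For the second statement we may assume that $\gamma=\delta+\gamma'$ with $\gamma'>0$. Note that $N(\eta)\le N(\xi+\eta)$ for all $\xi,\eta$. The leading exponent $\eta$ of $\gamma'$ thus satisfies $N(\eta)\le n$ and $\eta<\beta(u)+\omega^{o(a)}$. If $\eta\le\beta(u)$, then $\gamma'<\omega^{\beta(u)}\cdot(n+1)$ and we are done. Otherwise $a$ is not null, and $\eta=\beta(u)+\eta'$ with $0<\eta'<\omega^{o(a)}$. By induction the leading exponent of $\eta'$ is at most $o(b)$. Hence $\eta'<\omega^{o(b)}\cdot(n+1)$, and $\gamma<o(x[n])$.

For part 2, let $x\le y$ and $n\le n'$, with $y$ not null. We claim that
\[ x\le y[n'],\qquad\text{or}\qquad x\text{ is not null and }x[n]\le y[n']. \]
This is clear if $y\in W_0$ or $y=\#w$. Let $y=ua\#w$, and fix an embedding of $x$. If it misses the displayed $a$ or the displayed $\#$, then $x$ is below $u\#w$ or $uaw$, both of which are below $y[n']$. Otherwise $x=u_0a_0\#w_0$ with $u_0\le u$, $a_0\le a$ and $w_0\le w$. If $a$ is null, so is $a_0$, and $x[n]\le y[n']$. If $a$ is not null, apply the claim inductively to $a_0\le a$. When $a_0\le a[n']$ we get $x\le y[n']$. When $a_0[n]\le a[n']$ we get $x[n]\le y[n']$. This proves the claim, and part 2 follows by induction on $o(y)$.
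\end{proof}

We represent a number $n$ by the word $\#^n\in W_1$.

\begin{lemma}\label{lem:moves}
There are programs $\op{Forward}$ and $\op{Backward}$, of size elementary in $m+d$, that act on a register holding $x\in W_d$ and a register holding a number $n$. No completed run of either program increases $h(x,n)$. For non-null $x$, some run of $\op{Forward}$ takes $(x,n)$ to $(x[n],n+1)$, and some run of $\op{Backward}$ does the reverse.
\end{lemma}
\begin{proof}
Consider terms built from constants and variables by concatenation, $\langle\cdot\rangle$ and the power $\Theta^\nu$, where $\nu$ is a fixed numerical variable. The value of a term is monotone in all its variables. Some variables are required to be null, and decreasing them preserves this.

The definition of $x[\nu]$ amounts to a finite list of rules $(\Psi,\Phi)$ whose instances are exactly the pairs $(x,x[\nu])$. For $W_0$ these are the pairs of constants $(a,a-1)$. For $W_i$ they are
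\[ (\#w,\ w),\qquad (u\langle a\rangle\#w,\ u\,\#^{\nu+1}\#\langle a\rangle w),\qquad (u\langle\Psi\rangle\#w,\ u\langle\Phi\rangle^{\nu+1}\#\langle\Psi\rangle w). \]
Here $u,a,w$ are new variables, $u$ and $a$ are null, and $(\Psi,\Phi)$ ranges over the rules for $W_{i-1}$. For $i=1$, $a$ is the constant $0$.

We keep each variable in a register. The procedure $\op{Build}(\Theta)$ evaluates a term with the commands of Lemma \ref{lem:cmd}. For a power it appends one copy of the base for each unit that it removes from a copy of $\nu$. Its output is at most the value of $\Theta$, and can be equal to it.

The procedure $\op{Match}(\Theta,y)$ may decrease variables but never increases them. When it ends, $\Theta\le y$ holds. If this holds at the start, it can end without changing any variable. It is defined recursively.
\begin{itemize}
\item For a constant, test it against $y$. For a variable, replace it by a common lower bound of itself and $y$.
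\item For $\Theta\Theta'$, choose $z,z'$ with $zz'\le y$ and match the two parts.
\item For $\langle\Theta\rangle$, choose $z$ with $\langle z\rangle\le y$ and match $\Theta$ against $z$.
\item For $\Theta^\nu$, start with a counter $t=0$ and a copy of $y$. Any number of times, split an initial part off the copy, match $\Theta$ against that part, and add one to $t$. Then replace $\nu$ by a common lower bound of $\nu$ and $t$.
\end{itemize}
By monotonicity, an inequality that has been established survives all later decreases of variables. In the last case, losses can only make $t$ smaller than the number of matched parts. So both properties of $\op{Match}$ follow by induction.

Both programs begin by choosing a rule $(\Psi,\Phi)$ and guessing $\nu$ and the other variables. $\op{Forward}$ matches $\Psi$ against $x$ and $\nu$ against $n$. It then builds $\Phi$ in $x$ and $\nu+1$ in $n$. $\op{Backward}$ matches $\Phi$ against $x$ and $\nu+1$ against $n$. It then builds $\Psi$ in $x$ and $\nu$ in $n$. For the final values of the variables we have $h(\Psi,\nu)=h(\Phi,\nu+1)$. By part 2 of Lemma \ref{lem:hardy}, this number is at most the old value of $h(x,n)$ and at least the new one. The runs without losses perform the exact steps.
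\end{proof}

\begin{theorem}\label{thm:lower}
For $\mu$-calculus inputs, $\Sigma_k$-separation is $\F_{\Omega_{2k-4}}$-complete for each fixed $k\ge3$, and $\F_{\varepsilon_0}$-complete when $k$ is part of the input. The lower bounds hold even for inputs with only greatest fixpoints.
\end{theorem}
\begin{proof}
Theorem \ref{thm:upper} gives the upper bounds. For hardness, let $\alpha$ be $\Omega_{2k-4}$ or $\varepsilon_0$, and take an instance of a problem in $\F_\alpha$. By (F2) and the usual simulation of Turing machines, a reduction in $\mathscr F_{<\alpha}$ produces a number $m$ and a deterministic counter machine that decides the instance. Its counters start at zero, and their sum never exceeds $F_\alpha(m)$. For $\alpha=\varepsilon_0$ choose $k=m+3$. In both cases $d=k-2$.

Put $x_0=m+1\in W_0$ and $x_{i+1}=\langle x_i\rangle\#$. Then $o(x_{i+1})=\omega^{\omega^{o(x_i)}}$, so $o(x_d)=\omega^{\Omega_{2d}(m)}$. Let $B=h(x_d,m+1)$. By part 1 of Lemma \ref{lem:hardy}, $B\ge F_{\Omega_{2d}}(m)$. If $d=m+1$, then $\Omega_{m+2}\le o(x_d)$, and the same lemma gives $B\ge F_{\varepsilon_0}(m)$. In both cases $B\ge F_\alpha(m)$.

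Consider the following program.
\begin{enumerate}
\item Set $(x,n)=(x_d,m+1)$ and run $\op{Forward}$ any number of times. Then replace $x$ by a null word below it.
\item Simulate the counter machine until it accepts. An increment moves a unit from $n$ to a counter, and a decrement moves one back. The zero branch of a test may be taken at will, and sets the counter to zero. At the end, add all counters to $n$.
\item Run $\op{Backward}$ any number of times. Accept if $x\ge x_d$ and $n\ge m+1$.
\end{enumerate}
If the counter machine accepts, a run without losses reaches $n=B$, has enough units for the simulation, and then retraces its first phase. So the program accepts.

Conversely, take an accepting run. Let $n_1$ and $n_2$ be the values of $n$ before and after the second phase. The word $x$ is null during that phase, so Lemmas \ref{lem:hardy} and \ref{lem:moves} give $n_1\le B\le n_2$. No simulated step increases the sum of $n$ and the counters. That sum must therefore have stayed constant. Hence no unit was lost and every zero branch was taken correctly, and the counter machine accepts.

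Lemmas \ref{lem:cmd} and \ref{lem:red} turn the program, in elementary time, into a pair of formulas that is $\Sigma_k$-separable exactly when the program accepts.
\end{proof}

\begin{corollary}
Fix $k\ge3$. There is no $f\in\mathscr F_{<\Omega_{2k-4}}$ such that every $\Sigma_k$-separable pair of $\mu$-calculus formulas of total size $n$ has a $\Sigma_k$ separator of modal depth at most $f(n)$. For $k=3$ this excludes all multiply recursive functions.
\end{corollary}
\begin{proof}
Otherwise we could decide separation by testing whether the initial chain lies in $R_{f(n)+1}$, in time primitive recursive in $n+f(n)$. By Theorem \ref{thm:lower}, every problem in $\F_{\Omega_{2k-4}}$ would then have its characteristic function in $\mathscr F_{<\Omega_{2k-4}}$. This contradicts the strictness of the hierarchy \cite{schmitz}.
\end{proof}

\end{document}
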